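\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\GL}{\mathrm{GL}^+}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\frob}[1]{\lVert #1\rVert_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The SVD Spectrum Is a Lower Bound:\\ A Gradient Analysis of All Orthogonalization Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

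\begin{document}
\maketitle

\begin{abstract}
A recent analysis of rotation regression~\cite{choy} attributes the difficulty of training through SVD to the Jacobian of the projection onto $\SO(3)$, whose nonzero singular values are $2/(s_i+s_j)$. That formula describes one layer and leaves open whether another could do better. We show that the same numbers are a sharp lower bound for every layer, in every dimension. Let $g$ be any $C^1$ map from matrices of positive determinant to $\SO(n)$ that fixes rotations. Averaged over the inputs with any prescribed singular values, the Jacobian of $g$ is at least as large as that of SVD in the spectral norm and in every Schatten $p$-norm with $p\ge2$. SVD is the only layer that attains the Frobenius bound for all singular values, and no exponent $p<2$ works in all dimensions. Gram--Schmidt always has at least twice the minimal gradient energy. We also treat negative determinants and layers with singularities. Finally, we solve the stabilization problem exactly: the best $L$-Lipschitz approximation of the SVD layer sends $M$ to the projection of $LM$ onto the convex hull of $\SO(n)$. For standard Gaussian $3\times3$ inputs, its mean squared error is $(1-\frac{2}{3\sqrt3}+o(1))L^{-2}$.
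\end{abstract}

\section{Introduction}

A network that predicts a rotation usually outputs an unconstrained matrix $M$ and passes it through an orthogonalization layer. The standard choices are Gram--Schmidt~\cite{zhou} and SVD projection~\cite{levinson,bregier}. During training, every gradient that reaches the network is first multiplied by the transposed Jacobian of this layer.

Gu et al.~\cite{gu} argued that this factor harms training and proposed orthogonalizing only at test time. Choy~\cite{choy} made the argument quantitative for SVD. The main theorem of that paper concerns a $3\times3$ matrix with positive determinant and distinct singular values $s_1>s_2>s_3$. It states that the Jacobian has rank three, with nonzero singular values
\[
\frac{2}{s_1+s_2},\qquad \frac{2}{s_1+s_3},\qquad \frac{2}{s_2+s_3}.
\]

Two questions remain. First, how much of this amplification is due to SVD, and how much is forced by the requirement that the output be a rotation? Second, if the output need only approximate a rotation, how much accuracy does a given gradient bound cost? Both questions concern infinite-dimensional families of maps, so differentiating a particular layer cannot settle them.

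We give sharp answers for every $n\ge2$. Our main result is that \textbf{the SVD spectrum is the equality case of an inequality that holds for all orthogonalization layers}.
\begin{itemize}
\item Every layer defined on matrices of positive determinant has average gain at least $2/(s_i+s_j)$ in the $(i,j)$ singular plane. Hence SVD minimizes the mean spectral norm and all mean Schatten $p$-norms, $p\ge2$, simultaneously. A layer whose gradient energy is nearly minimal must be close to SVD (Theorem~\ref{thm:main}). No equivariance is assumed.
\item We find the sharp bounds for negative determinants (Theorems~\ref{thm:main} and~\ref{thm:equiv}). We also show that singularities cannot lower the gradient energy (Theorem~\ref{thm:singular}).
\item We determine the exact tradeoff between gradient size and approximation error over all matrix-valued maps, together with the unique optimal map (Theorem~\ref{thm:stable}).
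\end{itemize}
We also prove that the mean gradient energy of Gram--Schmidt is at least twice that of SVD for every choice of positive singular values (Theorem~\ref{thm:gs}). The factor two found by Levinson et al.~\cite{levinson} is the case in which the input is already a rotation.

\section{Related Work}

\paragraph{Rotation representations.}
Zhou et al.~\cite{zhou} introduced the Gram--Schmidt layer to avoid the discontinuities of low-dimensional parameterizations. Levinson et al.~\cite{levinson} showed that SVD has half its reconstruction error, to first order in Gaussian noise. Br\'egier~\cite{bregier} proposed qualitative criteria for a good layer and compared several layers experimentally. The analysis of Gu et al.~\cite{gu} covers general layers through their non-injectivity, but does not identify the least possible Jacobian norm.

\paragraph{The derivative of the nearest rotation.}
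The pointwise formula is older than~\cite{choy}. Kenney and Laub~\cite{kenney} found the condition number $2/(s_{n-1}+s_n)$ of the real polar factor, and S\"oderkvist~\cite{soderkvist} studied perturbations under the determinant constraint. Smith, de Goes and Kim~\cite{smith} give the eigensystem in terms of signed singular values; see also~\cite{gawlik} for the polar derivative. We recall the formula in Proposition~\ref{prop:svd} and claim no novelty for it. To our knowledge, its optimality among all layers has not been shown before.

\paragraph{Energy-minimizing maps.}
The idea of bounding energy from below by averaging the lengths of noncontractible loops comes from Croke~\cite{croke}, who used it for maps of real projective space. Hoisington~\cite{hoisington} extended it to $p$-energies. Since $\SO(3)$ is a projective space, their results give the Frobenius-norm bound of Theorem~\ref{thm:main} when $n=3$ and $s_1=s_2=s_3$. Coron and Gulliver~\cite{coron} used related averaging arguments for $x/|x|$. Our additional ingredient is a family of mutually orthogonal circles through an arbitrary matrix, one for each nonzero singular value of the SVD Jacobian, on all of which SVD is extremal.

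\paragraph{Stabilized gradients.}
One common remedy alters the backward pass, by Taylor expansion~\cite{wang} or by clamping~\cite{maga}. Another smooths the forward map; Li and Tsuchiya~\cite{li} balance error against the Lipschitz constant for spectral approximations of the polar factor. Replacing a linear maximization by a projection onto a convex hull is also standard. It underlies sparsemax~\cite{martins} and soft sorting~\cite{blondel}, where the projection reduces to isotonic regression much as it does below. The convex hull of $\SO(n)$ is studied in~\cite{saunderson}, and smoothness tradeoffs for soft-max functions in~\cite{epasto}. The new part of Theorem~\ref{thm:stable} is the exact optimality of this construction among all maps.

\section{Preliminaries}

\subsection{Signed Singular Values and Orbits}

Let $n\ge2$, $N=n(n-1)/2$ and $\one=(1,\dots,1)$. Matrices carry the Frobenius inner product. Every $M\in\R^{n\times n}$ can be written as $M=U\Sigma V^\top$ with $U,V\in\SO(n)$ and $\Sigma=\diag(s)$, for a unique $s$ in the cone
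\[
C=\{s: s_1\ge\dots\ge s_{n-1}\ge|s_n|\}=\{s: s_i\pm s_j\ge0\text{ for all }i<j\}.
\]
The $|s_i|$ are the singular values of $M$, and $s_n$ has the sign of $\det M$. Put
\[
\delta(s)=s_{n-1}+s_n,\qquad \Omega=\{M:\delta(s)>0\}.
\]
The open set $\Omega$ contains the set $\GL(n)$ of matrices with positive determinant.

The \emph{orbit} of $s$ is $\Orb_s=\{U\Sigma V^\top:U,V\in\SO(n)\}$. We write $\E_s$ for the average over $M=U\Sigma V^\top$ with $U,V$ independent and Haar distributed. A law on matrices is \emph{bi-invariant} if it is unchanged by left and right multiplication by rotations. Such a law is a mixture of orbit averages. Examples are a standard Gaussian matrix $G$, and a noisy prediction $R^*+\sigma G$ of an independent uniform target $R^*$.

Let $u_i,v_i$ be the columns of $U,V$. For $i<j$, set
\[
E_{ij}=e_ie_j^\top-e_je_i^\top,\qquad
A_{ij}=\frac{u_iv_j^\top-u_jv_i^\top}{\sqrt2},\qquad
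S_{ij}=\frac{u_iv_j^\top+u_jv_i^\top}{\sqrt2}.
\]
The matrices $A_{ij}$, $S_{ij}$ and $u_iv_i^\top$ form an orthonormal basis. Let $\mathcal N_M$ be the span of the last two families. We will use
\begin{equation}\label{eq:comm}
E_{ij}\Sigma+\Sigma E_{ij}=(s_i+s_j)E_{ij},\qquad
E_{ij}\Sigma-\Sigma E_{ij}=(s_j-s_i)(e_ie_j^\top+e_je_i^\top).
\end{equation}

For a vector $x$, let $|x|_{k,p}$ be the $\ell^p$ norm of its $k$ largest entries in absolute value. This is a norm, and it is monotone in each $|x_l|$. For a linear map $J$ with singular values $\sigma(J)$, put $\norm J_{k,p}=|\sigma(J)|_{k,p}$. The choice $k=1$ gives the spectral norm $\norm J_2$. When $J$ has rank at most $N$, the choice $k=N$ gives the Schatten $p$-norm.

We write $J_g$ for the Jacobian of a map $g$ at $M$. Its \emph{gradient energy} is $\frob{J_g}^2$, which equals $\E\norm{J_g^\top\xi}^2$ for a standard Gaussian upstream gradient $\xi$.

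\subsection{The SVD Jacobian}

\begin{proposition}[Known spectrum]\label{prop:svd}
Each $M\in\Omega$ has a unique nearest rotation $\rho(M)=UV^\top$. The map $\rho$ is smooth on $\Omega$, and
\[
J_\rho A_{ij}=\frac{2}{s_i+s_j}A_{ij},\qquad J_\rho=0\ \text{ on }\mathcal N_M.
\]
\end{proposition}

\begin{proof}
For $Q\in\SO(n)$, the real normal form gives $I-\frac12(Q+Q^\top)=\sum_k(1-\cos\theta_k)P_k$, where the $P_k$ are orthogonal projections of rank two. For $y\in C$ we have $\tr(\diag(y)P_k)\ge\delta(y)$. Also $\frob{Q-I}^2=4\sum_k(1-\cos\theta_k)$. Therefore
\begin{equation}\label{eq:trace}
\ip y\one-\ip{\diag(y)}Q\ \ge\ \tfrac14\delta(y)\frob{Q-I}^2\ \ge\ 0 .
\end{equation}
Taking $y=s$ proves the first claim. Uniqueness and compactness show that $\rho$ is continuous.

For the derivative we may assume $U=V=I$. The rotation $R=\rho(M)$ satisfies $R^\top M=M^\top R$. Linearizing at $(R,M)=(I,\Sigma)$ in the direction $(X,H)$, with $X$ antisymmetric, gives $X\Sigma+\Sigma X=H-H^\top$. This has the unique solution $X_{ij}=(H_{ij}-H_{ji})/(s_i+s_j)$ for $i\ne j$. The implicit function theorem finishes the proof.
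\end{proof}

We denote the nonzero spectrum and the gradient energy of SVD by
\[
\mu(s)=\Big(\frac2{s_i+s_j}\Big)_{i<j},\qquad
\mathcal E(s)=\sum_{i<j}\frac4{(s_i+s_j)^2}.
\]

\begin{remark}[The sign of the determinant matters]\label{rem:sign}
Corollary~1 of~\cite{choy} asserts that unsigned singular values give the spectrum when $\det M<0$. This is incorrect. For $0<r<1$, the matrix
\[
(2)\oplus\begin{pmatrix}1+r\cos\theta&-r\sin\theta\\ r\sin\theta&-1+r\cos\theta\end{pmatrix}
\]
has $s=(2,1+r,-1+r)$. Its nearest rotation is the rotation by $\theta$ about the first axis. The gain along this circle is $1/r$, whereas the unsigned formula would bound it by $1$.
\end{remark}

\section{Optimality of the SVD Spectrum}

\subsection{A Lower Bound for Every Layer}

\begin{definition}[Orthogonalization layer]
A \emph{layer} is a $C^1$ map $g:D\to\SO(n)$, defined on an open set $D\supset\SO(n)$ of matrices, such that $g(R)=R$ for all $R\in\SO(n)$. It is \emph{admissible at} $s\in C$ if $D$ contains the orbits of
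\[
s^t=(1-t)\one+ts,\qquad 0\le t\le1.
\]
\end{definition}

A layer defined on $\GL(n)$ is admissible whenever $s_n>0$. A layer defined on $\Omega$ is admissible whenever $\delta(s)>0$.

\begin{theorem}[The SVD spectrum is optimal]\label{thm:main}
Let $s\in C$ with $\delta(s)>0$, and let $g$ be any layer admissible at $s$.
\begin{enumerate}
\item \textbf{Gain in each plane.} For all $i<j$,
\begin{equation}\label{eq:gain}
\E_s\frob{J_gA_{ij}}\ \ge\ \frac2{s_i+s_j}.
\end{equation}
\item \textbf{Spectrum.} For all $1\le k\le N$ and $2\le p<\infty$,
\begin{equation}\label{eq:spectrum}
\E_s\norm{J_g}_{k,p}\ \ge\ |\mu(s)|_{k,p}.
\end{equation}
In particular, $\E_s\norm{J_g}_2\ge2/(s_{n-1}+s_n)$.
\item \textbf{Rigidity.} The excess energy $\Delta_g(s)=\E_s\frob{J_g}^2-\mathcal E(s)$ is nonnegative, and
\begin{equation}\label{eq:rigid}
\big(\E_s\frob{g-\rho}^2\big)^{1/2}\ \le\ \norm{s-\one}\int_0^1\Delta_g(s^t)^{1/2}\,dt.
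\end{equation}
\end{enumerate}
The SVD layer $g=\rho$ attains equality in \eqref{eq:gain} and \eqref{eq:spectrum} for all $s,i,j,k,p$.
\end{theorem}

The proof uses a standard fact about the rotation group.

\begin{lemma}\label{lem:loop}
For $Q_1,Q_2\in\SO(n)$, the loop $Q_1e^{\theta E_{ij}}Q_2$, $0\le\theta\le2\pi$, is not contractible in $\SO(n)$. Every noncontractible $C^1$ loop in $\SO(n)$ has Frobenius length at least $2\sqrt2\,\pi$.
\end{lemma}

\begin{proof}
A full turn in a coordinate plane generates the nontrivial group $\pi_1(\SO(n))$. Its translates are freely homotopic to it, because $\SO(n)$ is connected.

By Cartan's theorem, each nontrivial free homotopy class of a compact Riemannian manifold contains a shortest loop, which is a closed geodesic. The Frobenius metric is bi-invariant, so this geodesic has the form $Re^{tX}$, $0\le t\le1$, with $X\neq0$ antisymmetric and $e^X=I$. Then $X$ has a conjugate pair of eigenvalues of modulus at least $2\pi$. Hence the length is $\frob X\ge2\sqrt2\,\pi$.
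\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part 1.} Fix $i<j$ and write $E=E_{ij}$. Given $U,V$, define
\begin{equation}\label{eq:circle}
U_\theta=Ue^{\theta E/2},\qquad V_\theta=Ve^{-\theta E/2},\qquad
\gamma(\theta)=U_\theta\Sigma V_\theta^\top,\qquad 0\le\theta\le2\pi .
\end{equation}
The matrix $e^{\pi E}$ is diagonal with entries $\pm1$, so $e^{\pi E}\Sigma e^{\pi E}=\Sigma$. Thus $\gamma$ is a closed loop in $\Orb_s$. By \eqref{eq:comm},
\[
\gamma'(\theta)=\frac{s_i+s_j}{\sqrt2}\,A_{ij}(\theta),
\]
where $A_{ij}(\theta)$ is formed from $U_\theta,V_\theta$.

Replacing $s$ by $s^t$ in \eqref{eq:circle} gives a homotopy of closed loops inside the domain of $g$. At $t=0$ the loop is $Ue^{\theta E}V^\top$, which $g$ fixes. By Lemma~\ref{lem:loop}, $g\circ\gamma$ is noncontractible and has length at least $2\sqrt2\,\pi$. In other words,
\begin{equation}\label{eq:onecircle}
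\frac1{2\pi}\int_0^{2\pi}\frob{J_g(\gamma(\theta))A_{ij}(\theta)}\,d\theta\ \ge\ \frac2{s_i+s_j}.
\end{equation}
For each $\theta$, the pair $(U_\theta,V_\theta)$ has the same law as $(U,V)$. Averaging \eqref{eq:onecircle} gives \eqref{eq:gain}.

\textbf{Part 2.} Let $x=(\frob{J_gA_{ij}})_{i<j}$. The $A_{ij}$ are orthonormal, so Ky Fan's maximum principle for $J_g^\top J_g$ gives $|x|_{k,2}\le\norm{J_g}_{k,2}$ for every $k$. That is, the squared entries of $x$ are weakly majorized by the squared singular values of $J_g$. The function $t\mapsto t^{p/2}$ is increasing and convex, so it preserves weak majorization~\cite[Chapter~II]{bhatia}. Hence $|x|_{k,p}\le\norm{J_g}_{k,p}$. Jensen's inequality, Part~1 and monotonicity now give
\[
\E_s\norm{J_g}_{k,p}\ \ge\ \E_s|x|_{k,p}\ \ge\ |\E_sx|_{k,p}\ \ge\ |\mu(s)|_{k,p}.
\]

\textbf{Part 3.} We have $\frob{J_g}^2=\sum_{i<j}x_{ij}^2+\frob{J_g|_{\mathcal N_M}}^2$, and Part~1 gives $\E_sx_{ij}^2\ge4/(s_i+s_j)^2$. Therefore
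\begin{equation}\label{eq:normal}
\Delta_g(s)\ \ge\ \E_s\frob{J_g|_{\mathcal N_M}}^2 .
\end{equation}
The same holds at each $s^t$. Let $M_t=U\diag(s^t)V^\top$. Its velocity $H=U\diag(s-\one)V^\top$ lies in $\mathcal N_{M_t}$ and has norm $\norm{s-\one}$. Since $g(M_0)=UV^\top=\rho(M)$,
\[
g(M)-\rho(M)=\int_0^1J_g(M_t)H\,dt .
\]
Minkowski's inequality and \eqref{eq:normal} yield \eqref{eq:rigid}. The equality statement is Proposition~\ref{prop:svd}.
\end{proof}

\begin{corollary}[Random inputs]\label{cor:random}
Let $D$ be $\GL(n)$ or $\Omega$, let $g$ be a layer on $D$, and let $M$ have a bi-invariant law on $D$. For all $k,p$ as above and every nonnegative, nondecreasing convex $\varphi$,
\[
\E\,\varphi(\norm{J_g}_{k,p})\ \ge\ \E\,\varphi(\norm{J_\rho}_{k,p}).
\]
If the law has full support in $D$ and $\E\frob{J_g}^2=\E\frob{J_\rho}^2<\infty$, then $g=\rho$.
\end{corollary}

\begin{proof}
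Condition on $s$, then apply Jensen's inequality and \eqref{eq:spectrum}. In the equality case, the continuous nonnegative function $\Delta_g$ vanishes almost surely, hence everywhere. Now apply \eqref{eq:rigid}.
\end{proof}

\begin{remark}[Sharpness]
Some averaging is necessary, since a layer can be modified to be constant near any one matrix outside $\SO(n)$. Inequality \eqref{eq:onecircle} shows that a single circle suffices. The exponent $2$ is also best possible for a statement in all dimensions: \eqref{eq:spectrum} fails whenever $1\le p<2-2/n$ (Appendix~\ref{app:p}).
\end{remark}

\subsection{Negative Determinants and Singular Layers}

When $\det M<0$, a layer such as Gram--Schmidt can be smooth on $\Orb_s$ without being admissible at $s$. For equivariant maps there is a sharp bound that requires regularity only near the orbit itself.

\begin{theorem}[Equivariant maps]\label{thm:equiv}
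Let $s\in C$ with $s_n\ne0$. Let $g$ be a $C^1$ map from a neighborhood of $\Orb_s$ to $\SO(n)$ with $g(QM)=Qg(M)$ for all $Q\in\SO(n)$ and $M\in\Orb_s$. Then, for $1\le k\le N$ and $2\le p<\infty$,
\[
\E_s\norm{J_g}_{k,p}\ \ge\ \Big|\Big(\frac2{|s_i|+|s_j|}\Big)_{i<j}\Big|_{k,p}.
\]
Equality is attained by $\rho$ if $s_n>0$, and by $M\mapsto\rho(M\diag(1,\dots,1,-1))$ if $s_n<0$.
\end{theorem}

\begin{proof}
Fix $i<j$ and $E=E_{ij}$. The map
\[
\Gamma(a,b)=Ue^{(a+b)E/2}\,\Sigma\,e^{(a-b)E/2}V^\top
\]
is $2\pi$-periodic in each variable, so it maps a torus into $\Orb_s$. By equivariance, $g(\Gamma(a,a))=Ue^{aE}U^\top g(M)$, which is a noncontractible loop. The diagonal of a torus is homotopic to the product of its two coordinate loops. So $g$ sends at least one of $\Gamma(\cdot,0)$ and $\Gamma(0,\cdot)$ to a noncontractible loop. Since $\SO(n)^2$ is connected, the same choice works for all $U,V$.

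By \eqref{eq:comm}, the first loop moves along $A_{ij}$ with speed $(s_i+s_j)/\sqrt2$. The second moves along $-S_{ij}$ with speed $(s_i-s_j)/\sqrt2$. In each case the direction is formed from the rotated pair $(Ue^{(a+b)E/2},Ve^{-(a-b)E/2})$. Both speeds are at most $(|s_i|+|s_j|)/\sqrt2$. The argument for \eqref{eq:gain} thus gives $\E_s\frob{J_gB_{ij}}\ge2/(|s_i|+|s_j|)$, where $B_{ij}$ is $A_{ij}$ or $S_{ij}$ according to the chosen loop. The $B_{ij}$ are orthonormal, so Part~2 of the previous proof applies.

For equality, use Proposition~\ref{prop:svd}. Right multiplication by $\diag(1,\dots,1,-1)$ is an isometry that reverses the sign of $s_n$.
\end{proof}

Thus the unsigned spectrum of Remark~\ref{rem:sign} does have a meaning for $\det M<0$. It is the optimum among equivariant maps, and SVD does not attain it.

One might hope to lower the gradient energy by placing singularities where they break the homotopy used in Theorem~\ref{thm:main}. The next result shows that such singularities cost infinite energy. It allows any singular set of zero $(n^2-1)$-dimensional Hausdorff measure, which covers SVD and Gram--Schmidt on all of $\R^{n\times n}$.

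\begin{theorem}[Layers with singularities]\label{thm:singular}
Let $n\ge3$, and let $g$ be a layer on $\R^{n\times n}\setminus Z$, where $Z$ is closed and $\mathcal H^{n^2-1}(Z)=0$.
\begin{enumerate}
\item Let $D$ be $\GL(n)$ or $\Omega$. If $\frob{J_g}^2$ is locally integrable on $D$, then \eqref{eq:gain} and \eqref{eq:spectrum} hold for almost every $s$ with $\Orb_s\subset D$.
\item For every positive, continuous, bi-invariant probability density on $D$, we have $\E\frob{J_g}^2\ge\E\frob{J_\rho}^2$.
\item For every positive, continuous probability density on $\R^{n\times n}$, we have $\E\frob{J_g}^2=\infty$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:singular}, uses the lifting theorem of Bethuel and Chiron~\cite{bethuel}. Part~3 is an instance of the familiar topological obstruction to $W^{1,2}$ extensions. It applies to $M=R^*+\sigma G$ for every fixed $R^*$ and every $\sigma>0$.

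\subsection{The Optimal Stabilized Layer}

Bounded gradients on all inputs therefore require outputs that are not always rotations. Let $\Pi_K$ denote Euclidean projection onto a closed convex set $K$. For $L>0$, define
\[
\rho_L(M)=\Pi_{\conv\SO(n)}(LM),\qquad \varepsilon_L(s)=\dist(Ls-\one,\,C).
\]
The map $\rho_L$ is $L$-Lipschitz on $\R^{n\times n}$.

\begin{theorem}[Exact tradeoff between gradient size and error]\label{thm:stable}
Let $s\in C$ with $\delta(s)>0$.
\begin{enumerate}
\item On $\Orb_s$,
\[
\rho_L(M)=U\diag(c)V^\top,\qquad c=Ls-\Pi_C(Ls-\one),\qquad \frob{\rho_L-\rho}=\varepsilon_L(s).
\]
In particular, $\rho_L=\rho$ exactly where $\norm{J_\rho}_2\le L$.
\item Let $f$ be any $\R^{n\times n}$-valued map. Suppose that $f$ is $L$-Lipschitz on $\Orb_s$, or that $f$ is $C^1$ near $\Orb_s$ with $\E_s\norm{J_f}_2\le L$. Then
\begin{equation}\label{eq:pyth}
\E_s\frob{f-\rho}^2\ \ge\ \varepsilon_L(s)^2+\E_s\frob{f-\rho_L}^2 .
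\end{equation}
\end{enumerate}
Consequently, for every bi-invariant law on $\Omega$, the map $\rho_L$ minimizes $\E\frob{f-\rho}^2$ over all $L$-Lipschitz $f$, and any minimizer equals $\rho_L$ almost surely.
\end{theorem}

\begin{proof}
\textbf{Part 1.} Let $P$ be the convex hull of the vectors in $\{\pm1\}^n$ with an even number of minus signs. These vectors are the diagonals of the diagonal rotations, so $\diag(P)\subset\conv\SO(n)$. Define $c=\Pi_P(Ls)$ and $y=Ls-c$. Then $\ip y{w-c}\le0$ for all $w\in P$.

For $\alpha=e_i\pm e_j$ with $i<j$, the reflection $w\mapsto w-\ip\alpha w\alpha$ preserves $P$. Taking $w$ to be the reflection of $c$ gives $\ip\alpha y\ip\alpha c\ge0$. The two factors have sum $L\ip\alpha s\ge0$, so both are nonnegative. Hence $y\in C$.

By \eqref{eq:trace}, $\ip z{\one-c}\ge0$ for every $z\in C$. Taking $w=\one$ gives the opposite inequality for $z=y$. Thus
\begin{equation}\label{eq:kkt}
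\ip y{\one-c}=0,\qquad \ip{z-y}{\one-c}\ge0\quad\text{for all }z\in C.
\end{equation}
Since $(Ls-\one)-y=c-\one$, the second relation says that $y=\Pi_C(Ls-\one)$. It follows that $\norm{c-\one}=\varepsilon_L(s)$.

For every $Q\in\SO(n)$, \eqref{eq:trace} and \eqref{eq:kkt} give
\[
\ip{L\Sigma-\diag(c)}{Q-\diag(c)}\ \le\ \ip y\one-\ip yc=0.
\]
So $\diag(c)$ is the projection of $L\Sigma$ onto $\conv\SO(n)$. That set is invariant under left and right rotations, which gives the formula for $\rho_L(M)$. Finally, $Ls-\one\in C$ if and only if $L\delta(s)\ge2$.

\textbf{Part 2.} Let $F=\E_s[U^\top f(M)V]$, and let $d$ be its diagonal. Invariance of Haar measure gives, for $E=E_{ij}$,
\[
e^{\theta E}Fe^{\pm\theta E}=\E_s\big[U^\top f(Ue^{\theta E}\Sigma e^{\pm\theta E}V^\top)V\big].
\]
Subtract the value at $\theta=0$, divide by $\theta$, and let $\theta\to0$. Under either hypothesis on $f$, \eqref{eq:comm} yields
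\[
\frob{EF\pm FE}\ \le\ L\frob{E\Sigma\pm\Sigma E}=\sqrt2\,L(s_i\pm s_j).
\]
The $(i,j)$ and $(j,i)$ entries of $EF\pm FE$ both have modulus $|d_i\pm d_j|$. Hence $d_i\pm d_j\le L(s_i\pm s_j)$ for all $i<j$. This means that $z=Ls-d$ lies in $C$. By \eqref{eq:kkt},
\[
\E_s\ip{f-\rho_L}{\rho_L-\rho}=\ip{d-c}{c-\one}=\ip{z-y}{\one-c}\ge0 .
\]
Expanding $\frob{(f-\rho_L)+(\rho_L-\rho)}^2$ proves \eqref{eq:pyth}. The last assertion follows by integrating over $s$; the minimum is finite because $\varepsilon_L\le\sqrt n$.
\end{proof}

\begin{remark}[Computation for $n=3$]
Here $P$ is the regular tetrahedron with vertices $w_0=(1,1,1)$, $w_1=(1,-1,-1)$, $w_2=(-1,1,-1)$ and $w_3=(-1,-1,1)$. The barycentric coordinates of $x$ are $(1+\ip{w_k}x)/4$, and passing to them is a similarity. Hence $c=\sum_k\lambda_kw_k$, where $\lambda$ is the projection of $(L\ip{w_k}s/4)_k$ onto the probability simplex. The optimal map costs one SVD and one sparsemax of four numbers.
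\end{remark}

\section{The Gradient Energy of Gram--Schmidt}

For $M\in\GL(n)$, write $M=QT$ with $Q\in\SO(n)$ and $T$ upper triangular with positive diagonal. The Gram--Schmidt layer is $M\mapsto Q$. For $n=3$ it is the 6D layer of~\cite{zhou}, applied to the first two columns.

\begin{theorem}[A factor of two on every orbit]\label{thm:gs}
If $s_n>0$, then $\E_s\frob{J_{\mathrm{GS}}}^2\ge2\,\mathcal E(s)$. Equality holds at $s=\one$.
\end{theorem}

\begin{proof}
Write $J=J_{\mathrm{GS}}$. Differentiating $M=QT$ in the direction $H$ gives $Q^\top HT^{-1}=Q^\top dQ+dT\,T^{-1}$. The first term on the right is antisymmetric and the second is upper triangular. Hence
\[
\ip{JH}{JH'}=2\sum_{a>b}(Q^\top HT^{-1})_{ab}\,(Q^\top H'T^{-1})_{ab}.
\]
The vectors $w_i=Q^\top u_i$ form an orthonormal basis. Since $T^{-1}=V\Sigma^{-1}U^\top Q$, we have $Q^\top u_iv_j^\top T^{-1}=w_iw_j^\top/s_j$. Put $m_{ij}=\sum_aw_{ia}^2w_{ja}^2$, so that $\sum_jm_{ij}=1$. The identity $2\sum_{a>b}x_ax_b=(\sum_ax_a)^2-\sum_ax_a^2$ gives
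\begin{align*}
\frob{J(u_iv_i^\top)}^2&=\frac{1-m_{ii}}{s_i^2}=\sum_{j\ne i}\frac{m_{ij}}{s_i^2},\\
\frob{JS_{ij}}^2-\frob{JA_{ij}}^2&=2\ip{J(u_iv_j^\top)}{J(u_jv_i^\top)}=-\frac{2m_{ij}}{s_is_j}.
\end{align*}
Summing over the orthonormal basis, we obtain
\[
\frob J^2=2\sum_{i<j}\frob{JA_{ij}}^2+\sum_{i<j}m_{ij}\Big(\frac1{s_i}-\frac1{s_j}\Big)^2 .
\]
The bound follows from \eqref{eq:gain} and Jensen's inequality. At $s=\one$ the second sum vanishes, and $JA_{ij}=A_{ij}$ because the layer fixes $\SO(n)$.
\end{proof}

\section{Comparison of Layers at Random Initialization}

Table~\ref{tab} collects the results. For $n=3$ and Gaussian inputs, the gradient tail of SVD and the least cost of removing it both have explicit constants.

\begin{table}[h]
\centering
\caption{Mean gradient energy for $n\ge3$. A general layer is as in Theorem~\ref{thm:singular}, and is assumed admissible at $s$ in the third column.}\label{tab}
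\begin{tabular}{llcc}
\toprule
Map & Output & On $\Orb_s$, $s_n>0$ & Gaussian input\\
\midrule
General layer & $\SO(n)$ & $\ge\mathcal E(s)$ & $\infty$\\
SVD & $\SO(n)$ & $\mathcal E(s)$ & $\infty$\\
Gram--Schmidt & $\SO(n)$ & $\ge2\mathcal E(s)$ & $\infty$\\
\midrule
$\rho_L$ & $\conv\SO(n)$ & $\mathcal E(s)$ if $L\delta(s)>2$ & $\le n^2L^2$\\
Direct regression & $\R^{n\times n}$ & $n^2$ & $n^2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}[Gaussian constants]\label{prop:gauss}
Let $M$ be a $3\times3$ matrix with independent standard normal entries. As $L\to\infty$,
\[
\mathbb P(\norm{J_\rho}_2>L)\sim\Big(3-\frac2{\sqrt3}\Big)\frac1{L^2},
\qquad
\min_{\mathrm{Lip}(f)\le L}\E\frob{f-\rho}^2\sim\Big(1-\frac2{3\sqrt3}\Big)\frac1{L^2}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:gauss}. By Theorem~\ref{thm:stable}, the first quantity is also the fraction of inputs on which $\rho_L$ differs from SVD.

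\section{Discussion}

\paragraph{Is the amplification specific to SVD?}
It is not. On matrices of positive determinant, the gains $2/(s_i+s_j)$ are forced by the fundamental group of $\SO(n)$, and SVD adds nothing to them. An objection to orthogonalizing during training that rests on the size of these gains applies to every layer.

\paragraph{Which map should be used?}
If a downstream loss needs an exact rotation and predictions have positive determinant, SVD has the least gradient energy. If an approximate rotation is acceptable and gradients must be bounded, $\rho_L$ is the closest substitute for SVD.

\paragraph{Limitations.}
Our bounds concern norms of the Jacobian. We do not claim that SVD minimizes the condition number, and we prove nothing about the convergence of network training. Theorem~\ref{thm:stable} covers forward maps used with their true derivatives, so it does not apply to methods that alter only the backward pass.

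\section{Conclusion}

The numbers $2/(s_i+s_j)$ are the smallest average gains that an admissible orthogonalization layer can have, and minimal gradient energy characterizes SVD among such layers. Gram--Schmidt exceeds the minimal energy by a factor of at least two. When the gradient must be bounded by $L$, projecting $LM$ onto the convex hull of the rotation group loses the least possible accuracy.

\appendix

\section{Proof of Theorem~\ref{thm:singular}}\label{app:singular}

We use the following result of~\cite{bethuel}: every $W^{1,2}$ map from a Euclidean ball to a compact connected Riemannian manifold has a $W^{1,2}$ lift to the universal cover. For $n\ge3$, the universal cover of $\SO(n)$ is the double cover $\mathrm{Spin}(n)$. We view it inside the unit sphere of the Clifford algebra, so that the two preimages of a rotation are $\pm q$.

We also use the standard fact that the map $(U,s,V)\mapsto U\Sigma V^\top$ has Jacobian determinant proportional to $\prod_{i<j}(s_i^2-s_j^2)$. This follows from \eqref{eq:comm}.

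\paragraph{Step 1: A global lift.}
Assume that $\frob{J_g}^2$ is locally integrable on $D$. Almost every line parallel to a coordinate axis misses $Z$, so $g\in W^{1,2}_{\mathrm{loc}}(D)$. The same is true of $h=\rho^\top g$, because $\rho$ is smooth on $D$. Thus $h$ has a $W^{1,2}$ lift on each ball compactly contained in $D$.

The inner product of two such lifts is a $W^{1,2}$ function with values $\pm1$, so it is constant on any ball where both are defined. The germs of lifts therefore form a two-sheeted covering of $D$. Near $\SO(n)$, the map $h$ is $C^1$ and close to $I$, so the lift close to $1$ is a section of this covering. The maps $M\mapsto(1-t)\rho(M)+tM$ deformation retract $D$ onto $\SO(n)$. Hence the covering is trivial, and $h$ has a lift $\tilde h$ on all of $D$.

On a small ball disjoint from $Z$, the lift $\tilde h$ agrees almost everywhere with one of the two $C^1$ lifts. We may therefore take $\tilde h$ continuous on $D\setminus Z$. For every loop $\gamma$ in $D\setminus Z$, the loop $h\circ\gamma$ then lifts to a closed loop and is contractible. It follows that $g\circ\gamma=(\rho\circ\gamma)(h\circ\gamma)$ is homotopic to $\rho\circ\gamma$.

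\paragraph{Step 2: Almost every circle misses $Z$.}
For $s$ in the interior of $C$, the map $(U,s,V)\mapsto M$ is a local diffeomorphism. The preimage $Z'$ of $Z$ in this region thus satisfies $\mathcal H^{n^2-1}(Z')=0$, and so $\mathcal H^{n^2}(Z'\times[0,2\pi])=0$. The triples whose circle \eqref{eq:circle} meets $Z$ form a smooth image of this product, hence a null set.

For every other circle in $D$, the loop $\rho\circ\gamma=Ue^{\theta E}V^\top$ is noncontractible, so Step~1 gives \eqref{eq:onecircle}. By Fubini's theorem, the proofs of \eqref{eq:gain} and \eqref{eq:spectrum} apply for almost every $s$. This proves Part~1.

\paragraph{Step 3: Integration.}
In Part~2 we may assume that $\E\frob{J_g}^2$ is finite. Then $\frob{J_g}^2$ is locally integrable on $D$, and Part~1 gives $\E_s\frob{J_g}^2\ge\mathcal E(s)$ for almost every $s$. Integrating over $s$ proves the claim.

In Part~3, a finite expectation would make $\frob{J_g}^2$ integrable on every ball. By Part~1 with $D=\Omega$, its integral over the unit ball is at least a positive multiple of
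\[
\int_{s\in C,\ \norm s<1}\frac{1}{\delta(s)^2}\prod_{i<j}(s_i^2-s_j^2)\,ds .
\]
Near a point with $s_1>\dots>s_{n-1}=-s_n>0$, the integrand is comparable to $1/\delta(s)$. The integral diverges, which is a contradiction. \qed

\section{The Exponent Two Is Best Possible}\label{app:p}

\begin{proposition}
Let $n\ge3$, $1\le p<2-2/n$ and $s=(2,\dots,2)$. There is a smooth layer $g$ on $\Omega$ with $\E_s\norm{J_g}_{N,p}<|\mu(s)|_{N,p}$.
\end{proposition}

\begin{proof}
We use a matrix analogue of the conformal dilations of the sphere~\cite{eells}. For $|t|<1$, let $\psi_t(R)=(R+tI)(I+tR)^{-1}$. For $R\in\SO(n)$, this real matrix is normal and has eigenvalues of modulus one. By continuity in $t$, it lies in $\SO(n)$.

Put $B=(I+tR)^{-1}$. Then $d\psi_t=(1-t^2)B\,dR\,B$. For $dR=RX$ with $X$ antisymmetric, this gives
\[
\psi_t^{-1}d\psi_t=(1-t^2)B^\top XB.
\]
So the singular values of $d\psi_t$ are $(1-t^2)b_ib_j$ for $i<j$, where the $b_i$ are the singular values of $B$.

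Let $q=p/2$. The numbers $b_i^p$ are the eigenvalues of $(I+tR)^{-q}(I+tR^\top)^{-q}=I+Y$, where
\[
Y=-qt(R+R^\top)+t^2\Big[\frac{q(q+1)}2\big(R^2+(R^\top)^2\big)+q^2I\Big]+O(t^3).
\]
Consequently,
\[
\sum_{i<j}(b_ib_j)^p=N+(n-1)\tr Y+\tfrac12\big((\tr Y)^2-\tr Y^2\big).
\]
For Haar $R$ and $n\ge3$, we have $\E R=0$ and $\E R_{ab}R_{cd}=\delta_{ac}\delta_{bd}/n$. In particular, $\E(\tr R)^2=\E\tr R^2=1$. Up to $O(t^3)$,
\[
\E\tr Y=(q^2+q+nq^2)t^2,\qquad \E(\tr Y)^2=4q^2t^2,\qquad \E\tr Y^2=2(n+1)q^2t^2.
\]
Multiplying by $(1-t^2)^{2q}$, we find
\[
\E\norm{d\psi_t}_{N,p}^p=N+q(n-1)(1+nq-n)\,t^2+O(t^3).
\]
Since $q<1-1/n$, this is less than $N$ for small $t>0$.

Fix such a $t$. Choose a smooth $\chi:\R\to[0,1]$ that equals $0$ near $n$ and $1$ near $4n$. Then $g(M)=\psi_{t\chi(\frob M^2)}(\rho(M))$ is a layer on $\Omega$, and it equals $\psi_t\circ\rho$ near $\Orb_s$. At $M=2R$, the Jacobian $J_\rho$ is half the orthogonal projection onto the tangent space at $R$. Hence $\E_s\norm{J_g}_{N,p}^p<2^{-p}N=|\mu(s)|_{N,p}^p$. Jensen's inequality completes the proof.
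\end{proof}

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

The Wishart eigenvalue density~\cite[Section~3.2]{muirhead}, together with the symmetry between the two signs of the determinant, shows that $s$ has density
\[
(2\pi)^{-1/2}\prod_{i<j}(s_i^2-s_j^2)\,e^{-\norm s^2/2}\qquad\text{on }C.
\]
Write $s=(a,b,\delta-b)$ with $a\ge b\ge\delta/2\ge0$. Since $s_2^2-s_3^2=\delta(2b-\delta)$, the density has the form $\delta\,w(a,b,\delta)$, where $w$ is extended by zero outside this region. We have
\[
0\le w\le2ba^4e^{-(a^2+b^2)/2},\qquad
\lim_{\delta\to0}w=w_0(a,b):=(2\pi)^{-1/2}\,2b(a^2-b^2)^2e^{-a^2/2-b^2}
\]
for $a>b>0$. Integrating first in $b$ gives
\[
\int_{a>b>0}w_0=(2\pi)^{-1/2}\int_0^\infty\big(a^4-2a^2+2-2e^{-a^2}\big)e^{-a^2/2}\,da=\frac K2,
\qquad K=3-\frac2{\sqrt3}.
\]

The event $\norm{J_\rho}_2>L$ is the event $\delta<2/L$. Substitute $\delta=2u/L$. By dominated convergence,
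\[
L^2\,\mathbb P(\norm{J_\rho}_2>L)\ \longrightarrow\ \frac K2\int_0^14u\,du=K.
\]

By Theorem~\ref{thm:stable}, the least mean squared error is $\E\,\varepsilon_L(s)^2$. We have $\varepsilon_L^2\le3$ everywhere, and $\varepsilon_L=0$ for $u\ge1$. Fix $a>b>0$ and $0<u<1$. The projection of $Ls-\one$ onto the half-space $\{y_2+y_3\ge0\}$, which contains $C$, is
\[
(La-1,\ Lb-u,\ -Lb+u).
\]
This point lies in $C$ for large $L$, and then $\varepsilon_L^2=2(1-u)^2$. Dominated convergence gives
\[
L^2\,\E\,\varepsilon_L^2\ \longrightarrow\ \frac K2\int_0^18u(1-u)^2\,du=\frac K3=1-\frac2{3\sqrt3},
\]
as claimed. \qed

\end{document}
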